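# Counting regions of stability in parametric convex programming models

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We ask how many regions of stability, not required to be connected, are needed to cover the feasible parameters of a convex model. For $q$ faithfully convex constraints in $n$ variables, depending continuously on any number of parameters, $1+\min\{2^{q-1}n,\ qn(n+1)/2\}$ regions suffice. Convex quadratic constraints show that this bound is sharp within a factor $O(\log^3 n)$ for all $q$ and all $n\ge2$. It is asymptotically exact when $n/(q^22^q)\to\infty$, and also when both $n$ and $q/n$ tend to infinity. In the first range it is also the asymptotic worst-case number of continuous pieces of the optimal value function, for $q\ge2$ and convex objectives with non-empty bounded optimal sets. Without faithful convexity, countably many regions may not suffice.*

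**Key words:** *region of stability, faithfully convex function, minimal index set, optimal value function, level of discontinuity*

**AMS subject classifications:** 90C25, 90C31

## 1. Introduction

A convex model is structurally stable relative to a set of parameters if its feasible set mapping is lower semi-continuous relative to that set. Such sets, called regions of stability, are the setting of the optimality conditions in [14]. Trujillo-Cortez and Zlobec [12] related stability on a given region to the minimal index set of active constraints, and they showed that faithful convexity matters in this relation. Here we consider all regions at once. *How many are needed to cover the feasible parameters of a model?*

Two kinds of earlier results bear on this question. Constant rank conditions for stability were given for linear constraints in [7] and for weakly analytic convex constraints in [1]. Conditions of this kind lead to finite covers, but they do not say how small a cover can be. In another direction, a closed-valued semialgebraic mapping is continuous outside a set of lower dimension [6]. By iteration, a semialgebraic model with $p$ parameters needs at most $p+1$ regions. For convex quadratic constraints this gives $O(qn^2)$ regions. It gives nothing for general faithfully convex constraints, which do not form a finite-dimensional family.

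The least number of continuous pieces of a function has been studied in computable analysis, e.g., [8, 10, 13]. In particular, Ziegler [13] determined it for solving singular homogeneous linear equations and for diagonalizing symmetric matrices. In both cases it is linear in the dimension. We have not found corresponding sharp bounds for nonlinear convex constraints.

Our contribution is an upper bound that depends only on the number $n$ of variables and the number $q$ of faithfully convex constraints, together with lower bounds that match it in the sense described in the abstract. The main construction shows that, for fixed $q$ and $n\to\infty$, convex quadratic constraints require
$$(1-o(1))\,2^{q-1}n$$
regions. The same number of pieces is needed to make a single real function continuous, namely the distance from a fixed point to the feasible set. The construction uses additive secret sharing [2]. Of the constraints, $q-1$ act as participants, and each of their $2^{q-1}$ coalitions causes a discontinuity whenever it learns a new secret.

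## 2. Stability

We study the system
$$f^i(x,\theta)\le 0,\qquad i\in P=\{1,\dots,q\}, \tag{C,θ}$$
where each $f^i:\mathbb R^{n+p}\to\mathbb R$ is continuous, and convex in $x$. Following [12], we write $\mathrm F(\theta)$ for the set of its solutions and put
$$\mathsf F=\{\theta:\mathrm F(\theta)\ne\emptyset\},\qquad P^=(\theta)=\{i\in P: f^i(\cdot,\theta)=0\text{ on }\mathrm F(\theta)\}.$$
Neighborhoods of parameters are taken relative to $\mathsf F$. The sign "$\subset$" allows equality.

**Definition 1.** *A set $S\subset\mathsf F$ is a region of stability if the restriction of $\mathrm F$ to $S$ is lower semi-continuous at every point of $S$. The stability number $\sigma$ of (C,θ) is the least number of regions of stability that cover $\mathsf F$. If there is no finite cover, then $\sigma=\infty$.*

**Remark 1.** Regions are taken to be connected in [12], for convenience. That convention has to be dropped when one counts them. The single constraint $a(\theta)x\le0$ with $a(\theta)=\operatorname{dist}(\theta,\mathbb Z)$, $\theta\in\mathbb R$, needs infinitely many connected regions, while $\sigma=2$.

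We will apply the first lemma to two mappings, so let $\Gamma:\mathsf F\to\mathbb R^d$ be any point-to-set mapping whose graph is closed in $\mathsf F\times\mathbb R^d$. Denote by $\sigma_\Gamma(\theta)$ the least number of sets that cover some neighborhood of $\theta$ and on each of which $\Gamma$ is lower semi-continuous. A sequence $\theta^k\to\theta^\star$ in $\mathsf F$ is a *jump* of $\Gamma$ if
$$\liminf_k\ \operatorname{dist}(x,\Gamma(\theta^k))>0\quad\text{for some }x\in\Gamma(\theta^\star).$$
Lower semi-continuity at $\theta^\star$ relative to $S$ means that no sequence in $S$ converging to $\theta^\star$ is a jump. The next lemma adapts the witnesses of discontinuity from [13, Section 2.1] to closed mappings.

**Lemma 1.** *Let $\theta^k\to\theta^\star$ in $\mathsf F$. Then $\sigma_\Gamma(\theta^\star)\ge\sigma_\Gamma(\theta^k)$ for large $k$. If the sequence is a jump of $\Gamma$, then $\sigma_\Gamma(\theta^\star)\ge\sigma_\Gamma(\theta^k)+1$ for large $k$.*

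**Proof.** We may assume that $K=\sigma_\Gamma(\theta^\star)$ is finite. Cover an open neighborhood $N$ of $\theta^\star$ by sets $S_1,\dots,S_K$ on which $\Gamma$ is lower semi-continuous, with $\theta^\star\in S_K$. For large $k$ the set $N$ is a neighborhood of $\theta^k$. This proves the first claim.

For a jump there is an open ball $A$ that meets $\Gamma(\theta^\star)$ and whose closure $\bar A$ misses $\Gamma(\theta^k)$ for large $k$. Shrink $N$ so that $\Gamma(\theta)$ meets $A$ for all $\theta\in N\cap S_K$. The set $\{\theta\in N:\Gamma(\theta)\cap\bar A=\emptyset\}$ is open, because $\Gamma$ is closed and $\bar A$ is compact. It contains $\theta^k$ for large $k$, and it is covered by $S_1,\dots,S_{K-1}$. □

A smallest cover can be found by removing the stable parameters repeatedly. Put $U_0=\mathsf F$, and let $U_{j+1}$ be the set of points of $U_j$ at which $\mathrm F$ is not lower semi-continuous relative to $U_j$. These are the levels of discontinuity, as in [8, 10].

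**Lemma 2.** *For every integer $K\ge0$, we have $\sigma\le K$ if, and only if, $U_K=\emptyset$.*

**Proof.** Each $U_j\setminus U_{j+1}$ is a region of stability, so $U_K=\emptyset$ implies $\sigma\le K$. Conversely, each point of $U_{j+1}$ is the limit of a jump in $U_j$. By *Lemma 1* and induction, $\sigma_{\mathrm F}(\theta)\ge j+1$ for every $\theta\in U_j$. □

Convexity alone gives no bound, even for $n=q=p=1$.

**Example 1.** There is an upper semi-continuous function $g:[0,1]\to[0,1]$ whose domain is not a countable union of sets on each of which $g$ is continuous [9]; see also [4]. Extend $g$ by zero to $\mathbb R$, let $H=\{(t,\theta):t\le g(\theta)\}$, and put
$$f^1(x,\theta)=\int_0^x\operatorname{dist}((t,\theta),H)\,dt .$$
The integrand is continuous, and non-decreasing in $t$. Hence $f^1$ is continuous, and convex in $x$. Since $H$ is closed, $\mathrm F(\theta)=(-\infty,g(\theta)]$. So $g$ is continuous on every region of stability, and countably many regions cannot cover $\mathsf F$. □

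## 3. Stability in faithfully convex models

A function is *faithfully convex* if it has the form $\varphi(Bx+c)+a^{\mathrm T}x+\alpha$ with $\varphi$ strictly convex. Affine and convex quadratic functions are of this form. In this section we assume that every $f^i(\cdot,\theta)$, $\theta\in\mathsf F$, is faithfully convex. The representation may depend on $\theta$ in an arbitrary way.

For $J\subset P$ consider the subspace of common directions of constancy and its codimension:
$$D_J(\theta)=\{d: f^i(x+td,\theta)=f^i(x,\theta)\text{ for all }x\in\mathbb R^n,\ t\in\mathbb R,\ i\in J\},$$
$$r_J(\theta)=n-\dim D_J(\theta).$$
We use only the following consequence of faithful convexity.

(FC) *If $f^i(\cdot,\theta)$ is constant on a segment $[x,x+d]$, then $d\in D_{\{i\}}(\theta)$.*

Indeed, strict convexity of $\varphi$ forces $Bd=0$, and then $a^{\mathrm T}d=0$.

The next lemma is a constant rank condition of the kind given in [1, 7]. We prove the form that we need.

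**Lemma 3.** *Let $\theta^k\to\theta^\star$ in $\mathsf F$. Then $r_J(\theta^k)\ge r_J(\theta^\star)$ for all $J\subset P$ and all large $k$. If the sequence is a jump of $\mathrm F$, then for large $k$ the inequality is strict for $J=P^=(\theta^\star)$.*

**Proof.** By continuity, a limit of vectors $d^k\in D_J(\theta^k)$ belongs to $D_J(\theta^\star)$. Applied to convergent subsequences of orthonormal bases, this gives the first claim. It also shows that, if $r_J(\theta^k)=r_J(\theta^\star)$ for all $k$, then a limit of vectors orthogonal to $D_J(\theta^k)$ is orthogonal to $D_J(\theta^\star)$.

Put $I=P^=(\theta^\star)$. A subsequence of a jump is a jump. So it suffices to assume that $r_I(\theta^k)=r_I(\theta^\star)$ for all $k$ and to prove that $\operatorname{dist}(x,\mathrm F(\theta^k))\to0$ for every $x\in\mathrm F(\theta^\star)$. By convexity, the points at which $f^i(x,\theta^\star)<0$ for all $i\notin I$ are dense in $\mathrm F(\theta^\star)$. We may therefore take $x$ to be such a point.

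Let $y^k$ be the point nearest to $x$ in the non-empty set $\{y:f^i(y,\theta^k)\le0,\ i\in I\}$. This set is invariant under translations by $D_I(\theta^k)$, so $y^k-x$ is orthogonal to $D_I(\theta^k)$.

Suppose that $\|y^k-x\|\ge\delta>0$ along a subsequence. Decrease $\delta$ so that $f^i(\cdot,\theta^\star)<0$, $i\notin I$, on the closed ball of radius $\delta$ around $x$. We may assume that $d^k=\delta(y^k-x)/\|y^k-x\|$ converges to some $d$. Then $d\ne0$ and $d$ is orthogonal to $D_I(\theta^\star)$. By convexity,
$$f^i(x+d^k,\theta^k)\le\max\{f^i(x,\theta^k),0\}\longrightarrow0,\qquad i\in I.$$
Thus $[x,x+d]\subset\mathrm F(\theta^\star)$, and the constraints in $I$ vanish on this segment. By (FC), $d\in D_I(\theta^\star)$, which is a contradiction.

Hence $y^k\to x$. For large $k$ the constraints outside $I$ also hold at $(y^k,\theta^k)$, so $y^k\in\mathrm F(\theta^k)$. □

The sum of all the ranks $r_J$ increases at a jump, which already makes $\sigma$ finite. Two further observations give a bound that is asymptotically sharp.

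**Theorem 1.** *(Upper Bound on the Stability Number.) If the constraints of (C,θ) are faithfully convex at every feasible parameter, then*
$$\sigma\le 1+M(n,q),\qquad\text{where}\quad M(n,q)=\min\Big\{2^{q-1}n,\ \frac{qn(n+1)}2\Big\}.$$

**Proof.** For the first bound we show that the minimal index sets along a chain of jumps have a common element. Say that $J\subset P$ is *Slater* at $\theta$ if some $x$ satisfies $f^i(x,\theta)<0$ for all $i\in J$. This property persists near $\theta$, and the empty set always has it.

A minimal non-Slater set $J$ is contained in $P^=(\theta)$. To see this, suppose that $f^j(x,\theta)<0$ for some $j\in J$ and $x\in\mathrm F(\theta)$. Take a Slater point $y$ of $J\setminus\{j\}$. For small $\epsilon>0$, the point $x+\epsilon(y-x)$ is then a Slater point of $J$, which is impossible.

Let $\theta_0\in U_K$ with $K\ge1$. Choosing a sufficiently late term of a jump each time, and using *Lemma 3*, we obtain $\theta_t\in U_{K-t}$, $t=1,\dots,K$, such that for every $t<K$:

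- $r_J(\theta_{t+1})\ge r_J(\theta_t)$ for all $J$, with strict inequality for $J=P^=(\theta_t)$;
- every set that is Slater at $\theta_t$ is Slater at $\theta_{t+1}$.

Since $r_\emptyset=0$ everywhere, $P^=(\theta_{K-1})\neq\emptyset$. So there is a minimal non-Slater set $J_{K-1}$ at $\theta_{K-1}$. It is also non-Slater at the earlier parameters. Going backwards, we find $J_{K-1}\supset\dots\supset J_0\ne\emptyset$, where $J_t$ is a minimal non-Slater set at $\theta_t$.

Take $i\in J_0$. Then $i\in P^=(\theta_t)$ for every $t<K$. Hence the integer $\sum_{J\ni i}r_J(\theta_t)$ increases at each of the $K$ steps. It lies between $0$ and $2^{q-1}n$, so $K\le2^{q-1}n$. *Lemma 2* now gives the first bound.

For the second bound we express the ranks through finitely many continuous functions of $\theta$. Consider the positive semi-definite matrices
$$G_i(\theta)=\int_{\|x\|\le1}\nabla_xf^i(x,\theta)\,\nabla_xf^i(x,\theta)^{\mathrm T}\,dx,\qquad i\in P.$$
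(Such matrices are used for dimension reduction, e.g., [5].) If $\theta^k\to\theta$, then the functions $f^i(\cdot,\theta^k)$ are equi-Lipschitzian on the unit ball, and their gradients converge to that of $f^i(\cdot,\theta)$ almost everywhere [11, Theorems 10.6, 24.5 and 25.5]. So $G=(G_1,\dots,G_q)$ is continuous.

Let $\theta\in\mathsf F$ and $d\ne0$. If $d^{\mathrm T}G_i(\theta)d=0$, then by Fubini's theorem $f^i(\cdot,\theta)$ is constant on almost every chord of the ball parallel to $d$. By (FC), $d\in D_{\{i\}}(\theta)$. The converse is clear. Therefore
$$r_J(\theta)=\operatorname{rank}\sum_{i\in J}G_i(\theta).$$

Let $Z_0$ be the space of $q$-tuples of symmetric $n\times n$ matrices. Its dimension is $\nu=qn(n+1)/2$. Let $\rho$ assign to a tuple the ranks of its $2^q$ subset sums. Define $Z_{j+1}$ as the set of points of $Z_j$ at which the restriction of $\rho$ to $Z_j$ is not locally constant. All these sets are semialgebraic.

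The set $Z_{j+1}$ is contained in the union of the sets $\bar Y\setminus Y$, where $Y$ runs through the finitely many level sets of $\rho$ on $Z_j$. For a non-empty semialgebraic set $Y$ one has $\dim(\bar Y\setminus Y)<\dim Y$ [3, Proposition 2.8.13]. Hence $Z_{\nu+1}=\emptyset$, and the sets
$$\{\theta\in\mathsf F:G(\theta)\in Z_j\setminus Z_{j+1}\},\qquad j=0,\dots,\nu,$$
cover $\mathsf F$. On each of them all the $r_J$ are locally constant. By *Lemma 3* they are regions of stability. □

**Remark 2.** For linear constraints $A(\theta)x\le b(\theta)$, the $r_J$ are ranks of principal submatrices of $A(\theta)A(\theta)^{\mathrm T}$. The last argument then gives $\sigma\le1+q(q+1)/2$ for every $n$. So the exponential growth found below requires nonlinear constraints.

## 4. Stability in quadratic models

Consider the model
$$x^{\mathrm T}H_i^+x+c_i^{\mathrm T}x+\alpha_i\le0,\qquad i\in P. \tag{Q,θ}$$
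Here $\theta=(H_i,c_i,\alpha_i)_{i\in P}$, each $H_i$ is a symmetric $n\times n$ matrix, and $H_i^+$ is the positive semi-definite matrix nearest to it in the Frobenius norm. We identify each system of $q$ convex quadratic constraints with the parameter given by its coefficients. Let $\sigma(n,q)$ be the stability number of this model.

A *schedule* is a finite sequence of steps that starts from the zero system $f^1=\dots=f^q=0$. Each step depends on its own number $\epsilon>0$, and it changes the coefficients by an amount that tends to zero with $\epsilon$. For all choices of these numbers, the constraints must remain convex quadratic and the origin must remain feasible.

A step is a *cut* if, whatever numbers were chosen earlier, there is a linear form that is

- positive at some point that is feasible before the step, and
- non-positive at all points that are feasible after the step, for every $\epsilon>0$.

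Let $\kappa(n,q)$ be the supremum of the number of cuts in a schedule.

**Lemma 4.** *We have $\sigma(n,q)\ge1+\kappa(n,q)$. Moreover,*
$$\kappa(n,q_1+q_2)\ge\kappa(n,q_1)+\kappa(n,q_2)\qquad\text{and}\qquad\kappa(n,q)\ge nq.$$

**Proof.** Letting $\epsilon\to0$ in a cut gives a jump of $\mathrm F$. By *Lemma 1* and backward induction along the schedule, $\sigma_{\mathrm F}(\theta)\ge K+1$ at every system $\theta$ that can be reached with $K$ cuts still to come. This proves the first claim.

A cut remains a cut if we adjoin constraints that hold strictly at the origin. Indeed, the feasible point in its definition can be replaced by a small positive multiple. So we can run one schedule on $q_1$ constraints, subtract $\epsilon$ from each of them, and run another schedule on the remaining $q_2$ constraints.

Finally, adding $\epsilon x_1^2,\dots,\epsilon x_n^2$ successively to a single constraint gives $n$ cuts. □

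The following lemma is the main construction. Each of $mR$ variables will be cut $2^{q-1}$ times. The auxiliary variables that carry the shares of these "secrets" are reused in all $R$ rounds, so that almost all variables can be secrets.

**Lemma 5.** *Let $q\ge2$, and let $m$ and $R$ be positive integers with*
$$q2^qm+(m+q)R\le n.$$
*Then $\kappa(n,q)\ge2^{q-1}mR$.*

**Proof.** Put $Q=\{1,\dots,q-1\}$, and write $I_{<j}=I\cap\{1,\dots,j-1\}$ for $I\subset Q$. List the subsets of $Q$ in decreasing order of $\sum_{j\in I}2^{-j}$. This order has the following properties.

(O1) Every set precedes its proper subsets.

(O2) For $j\in Q$ and $W\subset\{1,\dots,j-1\}$, the sets $I$ with $I_{<j}=W$ are consecutive. The first of them is $W\cup\{j,\dots,q-1\}$, and those containing $j$ precede the others.

(O3) If $I'_{<j}$ is a proper subset of $I_{<j}$, then $I$ precedes $I'$.

*The variables.* We introduce two kinds of *slots* $e$, each with a set $J_e\subset Q$:

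- $e=(I,h)$ for $I\subset Q$ and $1\le h\le m$, with $J_e=I$;
- $e=[W,j]$ for $j\in Q$ and $W\subset\{1,\dots,j-1\}$, with $J_e=W$.

There are $2^{q-1}m+2^{q-1}-1\le2^qm$ slots. For every slot $e$ and every $i\in J_e$ take a variable $z_{e,i}$. Take also $R$ *blocks*, each with its own $m+q$ variables
$$s_1,\dots,s_m,\quad u_1,\dots,u_{q-1},\quad v.$$
This uses at most $n$ variables. The others do not appear in the constraints.

*The schedule.* After the first step, the system always has the form
$$f^i=\gamma\sum_{e:\,i\in J_e}z_{e,i}^2+\ell_i\quad(i\in Q),\qquad\quad f^q=\gamma\sum_e\Big(L_e+\sum_{i\in J_e}z_{e,i}\Big)^2+g.$$
Here $\ell_i$ and $L_e$ are linear forms, and $g$ is a non-negative quadratic form, in the block variables. The first step sets $\gamma=\epsilon$, with $\ell_i=L_e=g=0$.

Then come $R$ rounds, one for each block. The last step of a round adds to $g$ the squared norm of its block, multiplied by $\epsilon$. From then on, $f^q\le0$ forces that block to vanish. So we may work on the subspace where the finished blocks vanish and omit their terms from the notation. Every round then starts with $\ell_i=L_e=g=0$. The letters $s_h,u_j,v$ refer to the current block.

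A round begins by adding $\epsilon u_j$ to $\ell_j$ for every $j\in Q$. During the rest of the round,
$$\ell_j=a_j(u_j+b_jv),$$
where $a_j>0$ is fixed and initially $b_j=0$. The round has one *stage* for each $I\subset Q$, in the above order. Stage $I$ consists of the following steps.

(i) For every $j\in Q\setminus I$, increase $b_j$ by $\epsilon$.

(ii) For every $j\in Q$ with $\{j,\dots,q-1\}\subset I$, add $\epsilon(u_j+b_jv)$ to $L_{[I_{<j},j]}$.

(iii) For $h=1,\dots,m$ in turn, add $\epsilon s_h$ to $L_{(I,h)}$.

Each $L_e$ is changed exactly once in a round; we say that the slot is then *filled*. There are $2^{q-1}mR$ steps of type (iii). We show that each of them is a cut with the linear form $s_h$.

Fix the step belonging to $(I,h)$. By (O2), every slot $[I_{<j},j]$, $j\in Q$, has already been filled. It holds a positive multiple of $u_j+\beta_jv$, where $\beta_j$ is the value that $b_j$ had at the time of filling. If $j\in I$, then by (O2) all stages since that time contain $j$, so $b_j$ has not changed. If $j\notin I$, then the slot was filled in an earlier stage, and $b_j$ has increased in the current one. Thus
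$$\beta_j=b_j\ \text{ for }j\in I,\qquad\beta_j<b_j\ \text{ for }j\in Q\setminus I. \tag{4.1}$$

*After the step.* Take a feasible point. Since $f^q\le0$, it satisfies
$$L_e=-\sum_{i\in J_e}z_{e,i}\quad\text{for every slot }e. \tag{4.2}$$
We show by induction on $j\in I$ that all the variables $z_{e,j}$ vanish. Suppose that this holds for the elements of $I_{<j}$. Then (4.2) for $e=[I_{<j},j]$ gives $u_j+\beta_jv=0$. By (4.1), $\ell_j=0$. Now $f^j\le0$ gives $z_{e,j}=0$ for all $e$ with $j\in J_e$. Finally, (4.2) for $e=(I,h)$ gives $s_h=0$.

*Before the step.* We construct a vector $\xi$. Put
$$s_h=1,\qquad v=-1,\qquad u_j=\beta_j\quad(j\in Q),$$
and let all other block variables be zero. By (4.1), the number $\ell_j(\xi)=a_j(\beta_j-b_j)$ is zero for $j\in I$ and negative for $j\in Q\setminus I$.

We claim that $L_e(\xi)=0$ whenever $J_e\subset I$.

- Let $e=(I',h')$ with $I'\subset I$. By (O1), this slot has been filled only if $I'=I$ and $h'<h$. In that case $s_{h'}=0$.
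- Let $e=[W,j]$ with $W\subset I$, so that $W\subset I_{<j}$. By (O3), this slot has been filled only if $W=I_{<j}$. In that case $u_j+\beta_jv=0$.

For each slot with $J_e\not\subset I$, choose one $i\in J_e\setminus I$ and put $z_{e,i}=-L_e(\xi)$. Let all other $z$-variables be zero. Then $\xi$ satisfies (4.2), and for small $\delta>0$ we have
$$\begin{aligned} f^i(\delta\xi)&=0, && i\in I\cup\{q\},\\ f^i(\delta\xi)&=\delta\,\ell_i(\xi)+O(\delta^2)<0, && i\in Q\setminus I.\end{aligned}\tag{4.3}$$
So $\delta\xi$ is feasible, and $s_h=\delta>0$ at this point. Hence the step is a cut. □

When the constraints greatly outnumber the variables, another schedule is better.

**Lemma 6.** *If $q\ge n$, then $\kappa(n,q)\ge(q-n)\big(n(n-1)/2+1\big)$.*

**Proof.** First put $f^i=-\epsilon x_i$ for $i\le n$. We treat the other constraints one at a time and leave each of them strictly satisfied at the origin. As in *Lemma 4*, the constraints already treated can be ignored.

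The current constraint $g$ will be a sum of squares of linear forms, vanishing exactly on a subspace $V$. We maintain linear forms $y_1,\dots,y_d$ that are coordinates on $V$ and satisfy
$$V\cap\mathbb R^n_+=\{x\in V:y_1\ge0,\dots,y_d\ge0\}. \tag{4.4}$$
Initially $g=0$, $d=n$ and $y_h=x_h$.

Suppose that $d\ge2$. Write the constraint as $g+\lambda^2$ with $\lambda=0$, and add $\epsilon y_1,\dots,\epsilon y_{d-1}$ to $\lambda$ in successive steps. After the $h$-th step, the feasible set is the face $y_1=\dots=y_h=0$ of the cone (4.4). So this step is a cut with the form $y_h$.

Next subtract $\epsilon y_d$ from $\lambda$. The zero set of the constraint is now a hyperplane of $V$ on which $y_d$ is a positive combination of $y_1,\dots,y_{d-1}$. Hence (4.4) holds for this hyperplane, with $d-1$ in place of $d$.

When $d=1$, add $\epsilon y_1^2$ to the constraint, which is one more cut. Then subtract $\epsilon$ from it. This constraint has produced $\sum_{d=2}^n(d-1)+1$ cuts. □

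**Theorem 2.** *(Sharpness for Convex Quadratic Constraints.) The stability number of (Q,θ) satisfies*

*(a) $\ \sigma(n,q)\ge1+2^{q-1}\big(n-4q\sqrt{2^qn}\,\big)$ for all $n$ and $q$;*

*(b) $\ \sigma(n,q)\ge1+(q-n)\big(n(n-1)/2+1\big)$ for $q\ge n$;*

*(c) $\ \sigma(n,q)\ge1+M(n,q)/\big(1024\,(\log_2n)^3\big)$ for $n\ge2$ and all $q$.*

*The ratio $\sigma(n,q)/M(n,q)$ tends to $1$ when $n/(q^22^q)\to\infty$, and also when both $n$ and $q/n$ tend to infinity. If $n=1$ or $q\le2$, then $\sigma(n,q)=1+M(n,q)$.*

**Proof.** By *Lemma 4* it suffices to estimate $\kappa$. Part (b) follows from *Lemma 6*.

In (a), the case $q=1$ follows from $\kappa(n,1)\ge n$. Let $q\ge2$ and $T=q\sqrt{2^qn}$. We may assume that $n>4T$, and hence $n>2^q$. Choose
$$m=\Big\lceil\sqrt{n/2^q}\,\Big\rceil,\qquad R=\Big\lfloor\frac{n-q2^qm}{m+q}\Big\rfloor. \tag{4.5}$$
Then $m\le2\sqrt{n/2^q}$. It follows that $q2^qm\le2T$ and $m+q\le\sqrt n+q\le T$. Also $qR\le qn/m\le T$. Therefore
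$$mR\ge n-q2^qm-(m+q)-qR\ge n-4T>0,$$
and *Lemma 5* applies.

For (c) note that $M(n,q)\le qn^2$. If $n<1024$, the bound $\kappa(n,q)\ge nq$ is enough. Otherwise let $q_0\ge2$ be the largest integer with $64q_0^22^{q_0}\le n$. For $q\le q_0$, the proof of (a) gives
$$\kappa(n,q)\ge2^{q-2}n\ge M(n,q)/2.$$
For $q>q_0$, *Lemma 4* and the maximality of $q_0$ give
$$\kappa(n,q)\ge\Big\lfloor\frac q{q_0}\Big\rfloor2^{q_0-2}n\ge\frac{qn\,2^{q_0+1}}{16\,q_0}>\frac{qn^2}{1024\,q_0(q_0+1)^2}.$$
Since $q_0+1\le\log_2n$, this proves (c).

The two limits follow from (a), (b) and *Theorem 1*. If $n=1$ or $q\le2$, then $M(n,q)=nq$, and the bounds in *Lemma 4* and *Theorem 1* coincide. □

## 5. Optimality

We now minimize, subject to (C,θ), a continuous function $f(x,\theta)$ that is convex in $x$. Let $f^{\rm o}(\theta)$ be the optimal value. As in [12, 14], the objective is called *realistic* at $\theta$ if the set of optimal solutions is non-empty and bounded.

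Denote by $\tau$ the least number of sets that cover $\mathsf F$ and on each of which $f^{\rm o}$ is continuous. A jump of the feasible set need not affect the optimal value, so $\tau$ might be expected to be much smaller than $\sigma$. For fixed $q\ge2$ and large $n$, the two worst cases agree asymptotically.

**Theorem 3.** *(Continuous Pieces of the Optimal Value Function.) If the constraints are faithfully convex and the objective is realistic at every feasible parameter, then $\tau\le1+M(n,q)$. For every $n$ and every $q\ge2$ there is a point $w\in\mathbb R^n$ such that (Q,θ), with the objective $f(x)=\|x-w\|^2$, has*
$$\tau\ge1+2^{q-1}\big(n-4q\sqrt{2^qn}\,\big).$$

**Proof.** The first claim follows from *Theorem 1* and the known fact that $f^{\rm o}$ is continuous on a region of stability, e.g., [14]. We recall the argument. Let $\theta^k\to\theta^\star$ in such a region, and let $y^k\in\mathrm F(\theta^k)$ converge to an optimal solution at $\theta^\star$. This gives $\limsup f^{\rm o}(\theta^k)\le f^{\rm o}(\theta^\star)$.

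Suppose that, along a subsequence, $f(x^k,\theta^k)\le f^{\rm o}(\theta^\star)-\delta$ with $x^k\in\mathrm F(\theta^k)$ and $\delta>0$. Then $(x^k)$ has no accumulation point. Along a further subsequence the segments $[y^k,x^k]$ converge to a ray. By convexity and continuity, this ray consists of optimal solutions at $\theta^\star$. That is impossible for a realistic objective.

For the second claim we may assume that $n>4q\sqrt{2^qn}$. We use the schedule of *Lemma 5* with $m$ and $R$ from (4.5). Let $w$ have coordinate $1$ at the $s$-variables of all blocks, and $0$ elsewhere. Since $f$ is coercive and $\mathrm F$ is closed, $f^{\rm o}$ is a lower semi-continuous function. So the mapping $\Gamma(\theta)=[f^{\rm o}(\theta),\infty)$ is closed. It is lower semi-continuous exactly on the sets on which $f^{\rm o}$ is continuous. By the backward induction in *Lemma 4*, it suffices to show that every step of type (iii) gives a jump of $\Gamma$.

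Let $\theta$ be the system just before the step $(I,h)$, and let $x^{\rm o}$ be its unique optimal solution. We claim that $s_h\ne0$ at $x^{\rm o}$. Suppose the contrary.

Call $s_h$ and all the variables $z_{(I',h),i}$, $i\in I'\subset Q$, the *$h$-variables*. On the subspace where the finished blocks vanish, each constraint is the sum of a non-negative quadratic form in the $h$-variables and a function of the other variables. So setting the $h$-variables of $x^{\rm o}$ to zero preserves feasibility. It does not increase $f$, because $s_h$ is already zero. By uniqueness, all $h$-variables vanish at $x^{\rm o}$.

Take $\xi$ and $\delta$ from (4.3). Write $\xi=\xi'+\xi''$, where $\xi'$ is the part in the $h$-variables, and put $y=\delta\xi''$. By (4.3) and the splitting of the constraints,
$$f^i(y)=f^i(\xi')=0\quad(i\in I\cup\{q\}),\qquad f^i(y)<0\quad(i\in Q\setminus I).$$
Hence there is a $C>0$ with $Cf^i(y)+f^i(\xi')\le0$ for all $i\in P$. For small $t>0$ consider
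$$x(t)=(1-Ct^2)x^{\rm o}+Ct^2y+t\xi'.$$
The splitting and convexity give
$$f^i(x(t))\le(1-Ct^2)f^i(x^{\rm o})+t^2\big(Cf^i(y)+f^i(\xi')\big)\le0,$$
so $x(t)$ is feasible. But $(x^{\rm o}-w)^{\mathrm T}\xi'=-1$, and therefore $f(x(t))=f(x^{\rm o})-2t+O(t^2)$. This contradicts optimality and proves the claim.

Let $\theta_\epsilon$ be the system after the step. Its optimal solution has $s_h=0$. If $\liminf_{\epsilon\to0}f^{\rm o}(\theta_\epsilon)\le f^{\rm o}(\theta)$, then a sequence of these solutions converges to an optimal solution at $\theta$ with $s_h=0$. The claim excludes this. So the step gives a jump of $\Gamma$. □

The same lower bound holds for the optimal solution $x^{\rm o}(\theta)$, that is, for the projection of $w$ onto the feasible set. Indeed, its continuity on a set implies that of $f^{\rm o}$.

## 6. Conclusions

The feasible parameters of a faithfully convex model can be covered by $1+\min\{2^{q-1}n,\ qn(n+1)/2\}$ regions of stability. Convex quadratic constraints attain the first term asymptotically when $n/(q^22^q)\to\infty$, and the second when both $n$ and $q/n$ tend to infinity. The factor $2^{q-1}$ counts the sets of constraints that contain a given index, since the minimal index sets along a chain of jumps share an element.

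We have determined the exact worst case only for $n=1$ and for $q\le2$. We do not know whether the factor $(\log_2 n)^3$ in *Theorem 2* can be removed, or whether the optimal value function can require asymptotically $qn^2/2$ pieces when both $n$ and $q/n$ are large.
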